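# Randomized Discount-Monotone Budgeting Methods Achieve 1 − 1/e − ε for Submodular Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeting method is discount monotone if a funded item stays funded when it becomes cheaper. We show that this axiom is compatible, up to any fixed $\varepsilon>0$, with the best approximation ratio attainable in polynomial time. For monotone submodular satisfaction that does not depend on the costs, we give a randomized method that is discount monotone for every outcome of its coins. With high probability, it is a $(1-1/e-\varepsilon)$-approximation for all cost functions at once. For Chamberlin–Courant satisfaction we also obtain Splitting and Merging Monotonicity, and a deterministic method under a standard derandomization hypothesis.

## 1 Introduction

In participatory budgeting, the people who propose items also put price tags on them. If a lower price can turn a funded item into an unfunded one, then proposers have a reason to waste money. Faliszewski and Talmon [11] introduced *Discount Monotonicity* to exclude this, within a framework where budgets are evaluated by the total satisfaction of the voters.

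Their results leave an organizer with a dilemma. The rule that maximizes Chamberlin–Courant (CC) satisfaction is discount monotone but NP-hard. Its two greedy variants are discount monotone and efficient, but may achieve an arbitrarily small fraction of the optimum. The usual approximation algorithms repair greedy by comparing several candidate budgets, and such a comparison can destroy the axiom (Example 1). How much satisfaction must an efficient method give up in order to be discount monotone?

We show that the answer is essentially none. For monotone submodular satisfaction that is independent of the costs, our contributions are:

1. a class of discount-monotone methods, which we call *scan rules*;
2. for every fixed $\varepsilon>0$, a randomly drawn polynomial-time scan rule with ratio $1-1/e-\varepsilon$ (Theorem 1, our main result);
3. a deterministic polynomial-time scan rule with ratio $1/2-\varepsilon$;
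4. for CC, a version of the main result that also satisfies Splitting and Merging Monotonicity, and that is deterministic given polynomial advice or a standard circuit lower bound.

Beating $1-1/e$ by a constant is NP-hard for CC, even with unit costs and no axioms [12]. Unlike the rules of [11], our methods may leave usable money unspent. Table 1 gives a comparison.

| | Max | Greedy | Proportional greedy | This paper |
|---|---|---|---|---|
| Complexity | NP-hard | P | P | randomized polynomial |
| Ratio | $1$ | no constant | no constant | $1-1/e-\varepsilon$ |
| Discount Mono. | ✓ | ✓ | ✓ | ✓ |
| Splitting Mono. | ✓ | ✓ | ✓ | ✓ |
| Merging Mono. | ✓ | ✓ | ✗ | ✓ |
| Budget Mono. | ✓ | ✓ | ✓ | ✗ |

*Table 1: Methods for CC satisfaction. The complexity and axiom entries in the first three columns are from [11].*

### 1.1 Related Work

Without monotonicity, the ratio $1-1/e$ is due to Khuller, Moss, and Naor [16] for coverage and to Sviridenko [21] for submodular functions. We use their idea of enumerating a few valuable items. Mu'alem and Nisan [18] gave conditions under which the best of several monotone algorithms is monotone, and Proposition 3 is an argument of their kind. Briest, Krysta, and Vöcking [8] obtained monotone approximation schemes for additive knapsack problems.

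The closest work on submodular functions concerns budget-feasible mechanisms [20, 9, 3, 15], where the non-monotonicity of the standard algorithms is a known obstacle. These mechanisms are discount monotone, but they also keep their payments within the limit. This caps their ratio at $1/2$, even for additive functions and with randomization [9]. Deng et al. [10] design monotone algorithms for value minus cost, with no hard limit. We know of no earlier polynomial-time discount-monotone method with ratio above $1/2$ for CC with arbitrary costs.

Our analysis borrows several ideas. Posted prices for budgeted procurement appear in [4], and Proposition 1 adapts the thresholding argument of [5]. Harshaw et al. [13] test random items against time-dependent prices, sampling with replacement, whereas we must test each item only once. That a rejected item leaves no trace on a greedy run is exploited in distributed and random-order algorithms [7, 2, 17]. Steering an online process by a convex potential is also standard (see, e.g., [1]).

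## 2 Budgeting Methods

### 2.1 Scenarios and Satisfaction

As in [11], a scenario $E=(A,V,c,\ell)$ consists of a set $A$ of $m$ items, a set $V$ of $n$ voters with approval sets $A_v\subseteq A$, positive integer costs $c(a)$, and a positive integer limit $\ell$. A budget $B\subseteq A$ is *feasible* if $c(B)\le\ell$.

A satisfaction function $f$ defines the total satisfaction $F(B)=\sum_{v\in V}f(A_v,B)$. We write $F(X\mid Y)=F(X\cup Y)-F(Y)$, and $W+a$ for $W\cup\{a\}$. Throughout, we assume that:

- $F$ does not depend on the costs;
- $F$ is integer-valued, is given by a value oracle, and has $F(\emptyset)=0$;
- $F$ is monotone and submodular, that is, $F(a\mid X)\ge F(a\mid Y)\ge0$ whenever $X\subseteq Y$.

This covers every nondecreasing, concave, integer-valued function of $|A_v\cap B|$ that vanishes at $0$. In particular it covers CC, where $F(B)$ counts the voters who approve some item of $B$. It does not cover the cost-based function $c(A_v\cap B)$.

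We write $\mathrm{OPT}$ for the largest total satisfaction of a feasible budget. A method $\mathcal R$ returns one feasible budget $\mathcal R(E)$, and has *ratio* $\alpha$ if $F(\mathcal R(E))\ge\alpha\,\mathrm{OPT}$.

**Definition 1 (Discount Monotonicity [11]).** A method $\mathcal R$ is *discount monotone* if $b\in\mathcal R(E)$ implies $b\in\mathcal R(E')$ whenever $E'$ arises from $E$ by lowering the cost of $b$.

The Greedy rule repeatedly adds the affordable item with the largest gain, and the Proportional greedy rule uses gain per unit of cost. Neither has a constant ratio for CC. With disjoint groups of supporters, the first prefers an item of cost $\ell$ with two supporters to $\ell$ unit-cost items with one supporter each. The second prefers a unit-cost item with one supporter to an item of cost $\ell$ with $\ell-1$ supporters.

Returning the better of the Proportional greedy budget and the best single item restores a constant ratio, about $0.429$ [6]. However, it loses the axiom.

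**Example 1.** Consider CC with $\ell=8$ and items $a,b,d,z$ of costs $5,3,2,8$. Three voters approve $\{a,b\}$, thirteen approve $\{a\}$, seven approve $\{b\}$, five approve $\{d\}$, and twenty-two approve $\{z\}$. Proportional greedy takes $b$ and then $a$, which satisfies $23$ voters and beats $\{z\}$. If the cost of $a$ drops to $4$, it takes $a$ and then $d$, which satisfies only $21$ voters. Now $\{z\}$ wins and $a$ is no longer funded.

### 2.2 Scan Rules

In Example 1, the discount moved a winner to an earlier iteration and so changed the rest of the run. We prevent this by making each item at most one take-it-or-leave-it offer.

**Definition 2 (Scan).** A *scan* consists of a *seed* $S\subseteq A$, a sequence of distinct items of $A\setminus S$, and a price function $p(a,W)$. It starts with $W=\emptyset$, visits the items of the sequence in order, and adds $a$ to $W$ exactly if $c(a)\le p(a,W)$. Its *result* is $S\cup W$, which need not be feasible. A scan with the empty sequence is a *bare seed*.

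**Definition 3 (Scan rule).** Fix a finite family of scans that includes the empty bare seed. The family may depend on $A$, $F$, and $\ell$, but not on the costs. The associated *scan rule* returns a feasible result of largest total satisfaction, breaking ties by a fixed order on the subsets of $A$.

All scan rules are discount monotone (Proposition 3). Our task is to find a small family that always contains a good scan.

## 3 Budgeting Algorithms

A *greedy ordering* of a set lists its items so that each has the largest gain, among those remaining, relative to its predecessors. If $S$ consists of the first $k$ items of such an ordering, then submodularity gives

$$F(o\mid S)\le F(S)/k\qquad\text{for every later item }o.\tag{1}$$

We start with prices that are proportional to gains.

**Proposition 1.** *For every $\eta\in(0,1)$ there is a deterministic scan rule with ratio $1/(2+2\eta)$ that runs in time polynomial in the input size and $1/\eta$.*

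*Proof.* Assume $F(A)>0$. Consider all seeds $S$ with $|S|\le2$ and all integer powers $\rho$ of $1+\eta$ in $[2/F(A),4\ell]$. Visit, in a fixed order, the items $a\notin S$ with $F(a\mid S)\le F(S)/2$, using $p(a,W)=\rho F(a\mid S\cup W)$. The family consists of these scans and all their truncations.

Let $B^*$ be optimal. If $|B^*|\le2$, it is a bare seed. Otherwise, let $S$ be the first two items of its greedy ordering, and put $L=\ell-c(S)\ge1$ and $r=F(B^*\mid S)$. If $r=0$, then $S$ is optimal. If not, choose $\rho$ with $2L/r\le\rho<2(1+\eta)L/r$. By (1), the scan visits all of $B^*\setminus S$.

Suppose that its result $S\cup W$ is feasible. Every rejected $o\in B^*$ has $F(o\mid S\cup W)<c(o)/\rho$. Hence $\mathrm{OPT}-F(S\cup W)\le L/\rho\le\mathrm{OPT}/2$.

Otherwise, let $a$ be the first accepted item that breaks the limit, and let $W$ be the set accepted before it. Then $F(W+a\mid S)\ge c(W+a)/\rho>r/(2+2\eta)$. Since $F(a\mid S)\le F(S)/2$, the scan truncated just before $a$ achieves at least $F(S)/2+r/(2+2\eta)\ge\mathrm{OPT}/(2+2\eta)$. ∎

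### 3.1 Paced Scans

To go beyond $1/2$, we visit the items at random times and steer the satisfaction along the curve $1-e^{-t}$. Prices rise when the scan falls behind the curve. The scan reacts only to the satisfaction achieved and never to the money spent, since the latter would reveal the costs of the winners.

Fix $\eta\le1/8$ such that $1/\eta$ is a power of two, and let

$$T=\eta^{-3},\qquad k=\eta^{-4},\qquad y_t=1-(1-1/T)^t\quad(t=0,\dots,T).$$

Then $y_0=0$, $\;y_{t+1}-y_t=(1-y_t)/T$, and $y_T\ge1-1/e$.

**Definition 4 (Paced scan).** A *timetable* is a function $\tau\colon A\to\{1,\dots,T\}$. Given a timetable $\tau$, a seed $S$, a target $u>0$, and a scale $\beta>0$, put $K=\beta/\eta^2$ and

$$z_t(W)=\max\Big\{0,\;y_t-\frac{F(W\mid S)}{u}\Big\},\qquad p_t(a,W)=K\big(z_t(W)^2-z_t(W+a)^2\big).$$

The *paced scan* has phases $t=1,\dots,T$. In phase $t$ it visits the items $a\notin S$ with $\tau(a)=t$, in a fixed order, and uses the prices $p_t$.

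**Observation 1.** *The price $p_t(a,W)$ is nonnegative, is zero if $a\in W$, and does not increase when $W$ grows.*

*Proof.* Write $w_+=\max\{0,w\}$ and $h(w,d)=w_+^2-(w-d)_+^2$. For $d\ge0$, the function $h$ is nonnegative and nondecreasing in both arguments, because $w\mapsto w_+^2$ is convex and nondecreasing. We have
$$p_t(a,W)=K\,h\big(y_t-F(W\mid S)/u,\;F(a\mid S\cup W)/u\big).$$
Neither argument increases when $W$ grows, and the second is zero if $a\in W$. ∎

Let $W_t$ be the set accepted by the end of phase $t$, with $W_0=\emptyset$. Let $Z_t=z_t(W_t)$ be the *shortfall* at that moment. The next lemma is the heart of the paper.

**Lemma 1.** *Let $O\subseteq A\setminus S$ satisfy $F(O\mid S)\ge u$, and $F(o\mid S)\le\eta^3u$ for all $o\in O$. If the timetable is uniformly random, then*
$$\mathbb E\big[c(W_T)+KZ_T^2\big]\le c(O)+2\eta\beta.$$

*Proof.* Intuitively, a single offer at a random time is worth as much as a $1/T$ share of an offer in every phase, and the items of $O$ make such offers valuable enough to keep pace. We formalize this in three steps.

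**Step 1: a potential.** Follow the quantity $c(W)+Kz_t(W)^2$ through the scan. It starts at $0$ with $t=0$, and ends at $\Phi=c(W_T)+KZ_T^2$.

When an item $a$ is visited in phase $t$ with current set $W$, the quantity falls by exactly
$$D_a=\big(p_t(a,W)-c(a)\big)_+\ge0.$$
When the phase advances from $t$ to $t+1$, the shortfall grows by at most $(1-y_t)/T$. The quantity then rises by at most $K\big(2Z_t(1-y_t)/T+1/T^2\big)$. Since $Z_0=0$ and $Z_T\ge0$, summing gives
$$\Phi\le\frac KT\sum_{t=1}^T2Z_t(1-y_t)+\frac KT-\sum_{o\in O}D_o.\tag{2}$$

**Step 2: one offer suffices.** Put $s_t(o,W)=(p_t(o,W)-c(o))_+$. We claim that each $o\in O$ satisfies
$$\mathbb E[D_o]\ge\frac1T\sum_{t=1}^T\mathbb E\big[s_t(o,W_t)\big].\tag{3}$$
Fix the times of all the other items. Let $W_t^-$ be the set accepted by the end of phase $t$ when $o$ is omitted from the scan. These sets do not depend on $\tau(o)$.

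If $\tau(o)=t$, then the set accepted before $o$ is visited is contained in $W_t^-$. Observation 1 gives $D_o\ge s_t(o,W_t^-)$. Thus the conditional expectation of $D_o$ is at least $\frac1T\sum_ts_t(o,W_t^-)$.

On the other hand, $s_t(o,W_t^-)\ge s_t(o,W_t)$ for every $t$ and every value of $\tau(o)$. Indeed, if $o\in W_t$, then $s_t(o,W_t)=0$. If $o\notin W_t$, then $o$ has not affected the scan so far, and $W_t=W_t^-$. Taking expectations proves (3).

**Step 3: the offers to $O$ are high.** We claim that, for every timetable and every $t$,
$$\sum_{o\in O}p_t(o,W_t)\ge K\big(2Z_t(1-y_t)-\eta^3\big).\tag{4}$$
This is clear if $Z_t=0$, so let $Z_t>0$. The numbers $d_o=F(o\mid S\cup W_t)/u$ lie in $[0,\eta^3]$. By submodularity and monotonicity,
$$\sum_{o\in O}d_o\ge\frac{F(O\mid S)-F(W_t\mid S)}{u}\ge1-y_t.$$
Choose $d_o'\in[0,d_o]$ with $\sum_od_o'=1-y_t$. Then
$$p_t(o,W_t)\ge K\,h(Z_t,d'_o)\ge K\big(2Z_td_o'-(d_o')^2\big).$$
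Summing over $O$ and using $\sum_o(d_o')^2\le\eta^3$ proves (4).

As $s_t(o,W)\ge p_t(o,W)-c(o)$, inequalities (3) and (4) yield
$$\mathbb E\Big[\sum_{o\in O}D_o\Big]\ge\frac KT\sum_{t=1}^T\mathbb E\big[2Z_t(1-y_t)\big]-K\eta^3-c(O).$$
Substituting this into the expectation of (2), the sums cancel, and
$$\mathbb E[\Phi]\le c(O)+K\eta^3+K/T=c(O)+2\eta\beta.\qquad∎$$

For a timetable $\tau$, let $\mathcal S(\tau)$ consist of:

- all bare seeds of size at most $k$;
- all paced scans with timetable $\tau$ in which $|S|\le k$, the target $u$ is a power of $1+\eta$ in $[1,F(A)]$, and the scale $\beta$ is a power of two in $[1,\ell]$.

This family does not depend on the costs. We call $\tau$ *good* for a scenario if some scan in $\mathcal S(\tau)$ has a feasible result with total satisfaction at least $(1-1/e-7\eta)\mathrm{OPT}$.

**Proposition 2.** *For every scenario, a uniformly random timetable is good with probability at least $\eta$.*

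*Proof.* Let $B^*$ be optimal. If $|B^*|\le k$, it is a bare seed and every timetable is good. Otherwise, let $S$ be the first $k$ items of its greedy ordering. Put $Q=B^*\setminus S$ and $L=\ell-c(S)\ge c(Q)\ge1$. By (1), every $o\in Q$ has $F(o\mid S)\le\eta^4\mathrm{OPT}$.

First we trim $Q$ to free some money. Let $w(o)$ be the gain of $o\in Q$ in the greedy ordering. Then $w(Q)=F(Q\mid S)$, and $F(X\mid S)\ge w(X)$ for all $X\subseteq Q$ by submodularity. Sort $Q$ by nonincreasing $w(o)/c(o)$, and let $O$ be the longest prefix with $c(O)\le(1-3\eta)c(Q)$. Together with the next item, $O$ has weight at least $(1-3\eta)w(Q)$. That item has weight at most $\eta^4\mathrm{OPT}$, so
$$F(S\cup O)\ge(1-4\eta)\mathrm{OPT}.$$

If $F(O\mid S)\le2\eta\,\mathrm{OPT}$, then the bare seed $S$ achieves $(1-6\eta)\mathrm{OPT}$ and we are done. Otherwise $F(O\mid S)$ is a positive integer. Let $u$ be the largest power of $1+\eta$ not exceeding it. Then $u\ge(1-\eta)F(O\mid S)\ge\eta\,\mathrm{OPT}$, so $F(o\mid S)\le\eta^3u$ for all $o\in O$. Let $\beta$ be the largest power of two not exceeding $L$.

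For these parameters, Lemma 1 gives
$$\mathbb E\big[c(W_T)+KZ_T^2\big]\le(1-3\eta)L+2\eta L=(1-\eta)L.$$
By Markov's inequality, $c(W_T)+KZ_T^2\le L$ with probability at least $\eta$.

This one event gives both feasibility and high satisfaction. First, $c(W_T)\le L$, so $S\cup W_T$ is feasible. Second, $Z_T^2\le\eta^2L/\beta<2\eta^2$, so $F(W_T\mid S)\ge(1-1/e-2\eta)u$. Therefore
$$F(S\cup W_T)\ge(1-1/e-2\eta)(1-\eta)\,F(S\cup O)\ge(1-1/e-7\eta)\mathrm{OPT}.\qquad∎$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and let $F$ be monotone, submodular, and independent of the costs, as in Section 2.1. Given $A$, $F$, $\ell$, and $\zeta\in(0,1)$, one can draw a scan rule $\mathcal R$, without seeing the costs, such that:*

1. *$\mathcal R$ is always discount monotone and always returns a feasible budget;*
2. *drawing and running $\mathcal R$ take time polynomial in the input size, $\log(1+F(A))$, and $\log(1/\zeta)$;*
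3. *with probability at least $1-\zeta$, the rule $\mathcal R$ has ratio $1-1/e-\varepsilon$ for all cost functions simultaneously.*

*Proof.* Choose the largest admissible $\eta\le\varepsilon/7$. Put $C=\ell/\eta^2+1$ and
$$N=\big\lceil(m\ln C+\ln(1/\zeta))/\eta\big\rceil.$$
Draw independent uniform timetables $\tau_1,\dots,\tau_N$, and let $\mathcal R$ be the scan rule of $\bigcup_i\mathcal S(\tau_i)$.

The first claim follows from Definition 3 and Proposition 3 below. For the second, there are at most $(m+1)^k$ seeds and logarithmically many targets and scales. All prices are rationals of polynomial length.

For the third claim, note that no price exceeds $\ell/\eta^2$. Replacing each cost above $C$ by $C$ thus changes neither the results of the scans nor the set of feasible budgets. So it suffices to consider $C^m$ cost functions. For each of them, Proposition 2 bounds the probability that no $\tau_i$ is good by $e^{-\eta N}\le\zeta C^{-m}$. A union bound completes the proof. ∎

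### 3.2 Coping with Randomness

The coins serve only to pick the timetables, which can be drawn once and published before any cost is declared. For CC, they can even be fixed before the votes are cast.

We use the following theorem of Impagliazzo and Wigderson [14]. Suppose that

> **(H)** some language decidable in time $2^{O(r)}$ requires circuits of size $2^{\Omega(r)}$ for all large input lengths $r$.

Then, given $s$, one can compute in deterministic time polynomial in $s$ a list of $s$-bit strings with the following property. Every circuit of size at most $s$ accepts a fraction of the list that is within $1/s$ of its acceptance probability on uniform inputs.

**Corollary 1.** *For CC and every fixed $\varepsilon>0$, there is a deterministic polynomial-time scan rule with ratio $1-1/e-\varepsilon$ that uses polynomial advice depending only on $m$, $n$, and $\ell$. Under (H), no advice is needed.*

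*Proof.* There are $2^{mn}$ approval profiles, and the distribution of the timetables does not depend on the profile. Apply Theorem 1 with $\zeta=2^{-mn-1}$. By a union bound, some list of polynomially many timetables works for all profiles and all costs. This list is the advice.

Now assume (H). Since $T$ is a power of two, a timetable is a string of $m\log_2T$ bits. Fix a scenario, cap its costs at $C$, and hard-wire it and its optimum into a circuit that tests whether a timetable is good. The size of this circuit is bounded by a polynomial $s=s(m,n,\log\ell)$, and we may assume $s>1/\eta$. By Proposition 2, the circuit accepts with probability at least $\eta$, so the list computed for $s$ contains a good timetable. This list does not depend on the costs. ∎

## 4 Budgeting Axioms

We now verify the axioms, starting with the one for which scan rules were designed.

**Proposition 3.** *Every scan rule is discount monotone.*

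*Proof.* Let $B$ win under the costs $c$, let $b\in B$, and let $c'$ arise by lowering the cost of $b$. A scan consults this cost at most once, comparing it with a price that does not depend on it. This has two consequences:

- If the result of a scan contains $b$ under $c$, then its result under $c'$ is the same.
- If the result of a scan omits $b$ under $c'$, then its result under $c$ is the same.

By the first, $B$ is still a result under $c'$, and it is still feasible. By the second, every feasible result under $c'$ that omits $b$ was a feasible result under $c$, so it lost to $B$. The comparison of budgets does not depend on the costs, so it loses to $B$ again. Hence the new winner contains $b$. ∎

Two further axioms of [11] concern the packaging of items.

- *Splitting Monotonicity.* If a funded item is replaced by several pieces that have its supporters and together have its cost, then some piece is funded.
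- *Merging Monotonicity.* If several funded items with the same supporters are replaced by one item with these supporters and their total cost, then this item is funded.

**Proposition 4.** *For CC, the guarantees of Proposition 1, Theorem 1, and Corollary 1 can each be attained by a method that satisfies Discount, Splitting, and Merging Monotonicity. In the randomized case, the axioms hold for every outcome of the coins.*

*Proof.* Group the items into classes by their sets of supporters, and number the classes in the lexicographic order of these sets. Represent each class by a cheapest member, breaking ties by a fixed order. Apply the scan rule to the scenario whose items are the classes, with the costs of their representatives, and fund the representatives of the winning classes. This reduction preserves $\mathrm{OPT}$, and hence the ratio.

Suppose that a funded item is discounted, or is split into two or more pieces. The classes, and therefore the family of scans, stay the same. The cost of the item's class strictly decreases, so this class still wins by Proposition 3. Its representative is the discounted item in the first case and one of the pieces in the second.

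Merging Monotonicity holds vacuously, because the method never funds two items with the same supporters. ∎

This method fails Budget Monotonicity, which requires every feasible superset of a winning budget to win too. Indeed, it funds only one of two items with the same supporters even when both are affordable.

Finally, Myerson's threshold payments [19] turn monotonicity into an incentive guarantee.

**Corollary 2.** *Suppose that each item has its own proposer, who privately knows its cost, and whose utility is payment minus cost if the item is funded and zero otherwise. The method of Theorem 1 admits polynomial-time payments under which truthful reporting is dominant and gives nonnegative utility, for every outcome of the coins. Here the limit bounds the reported costs of the funded items, not the payments.*

*Proof.* Fix the coins and the other reports. By Proposition 3, an item is funded exactly if its report is at most some integer $\theta\in\{0,\dots,\ell\}$, which binary search finds. Pay $\theta$ if the item is funded. A truthful proposer is funded exactly when $\theta$ covers the true cost, and no report does better. ∎

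## 5 Outlook

We have shown that, for cost-independent monotone submodular satisfaction, a randomized polynomial-time method can be discount monotone and come within any fixed $\varepsilon$ of the optimal ratio $1-1/e$. For CC the same holds deterministically under (H). Thus, proving that deterministic polynomial-time discount-monotone methods for CC stay bounded away from this ratio would refute (H).

Several questions remain. Our unconditional deterministic ratio without advice is only $1/2-\varepsilon$. We do not know whether Budget Monotonicity can be added: spending the leftover money makes a second offer to rejected items, which the proof of Proposition 3 does not allow. Finally, the running time contains the factor $m^{O(\varepsilon^{-4})}$, so a practical method would need a much smaller family of seeds.

## References

[1] S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015.

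[2] S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. ITCS 2019.

[3] G. Amanatidis, G. Birmpas, and E. Markakis. Coverage, matching, and beyond: New results on budgeted mechanism design. arXiv:1610.00901, 2016.

[4] A. Badanidiyuru, R. Kleinberg, and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. EC 2012.

[5] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. KDD 2014.

[6] K. Baliga, A. Xie, and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575, 2026.

[7] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward. A new framework for distributed submodular maximization. FOCS 2016.

[8] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. STOC 2005.

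[9] N. Chen, N. Gravin, and P. Lu. On the approximability of budget feasible mechanisms. SODA 2011.

[10] Y. Deng et al. Procurement auctions via approximately optimal submodular optimization. ICML 2025.

[11] P. Faliszewski and N. Talmon. A framework for approval-based budgeting methods. arXiv:1809.04382, 2018; AAAI 2019.

[12] U. Feige. A threshold of ln n for approximating set cover. Journal of the ACM 45(4), 1998.

[13] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. ICML 2019.

[14] R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. STOC 1997.

[15] P. Jalaly and É. Tardos. Simple and efficient budget feasible mechanisms for monotone submodular valuations. arXiv:1703.10681, 2017.

[16] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. Information Processing Letters 70(1), 1999.

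[17] P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. Cardinality constrained submodular maximization for random streams. NeurIPS 2021.

[18] A. Mu'alem and N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. Games and Economic Behavior 64(2), 2008.

[19] R. Myerson. Optimal auction design. Mathematics of Operations Research 6(1), 1981.

[20] Y. Singer. Budget feasible mechanisms. FOCS 2010.

[21] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. Operations Research Letters 32(1), 2004.
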